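# Local Voltage Control Can Become Exponentially Slow Before Voltage Collapse: A Sharp Threshold on Tapered Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the local voltage control algorithm of Zhang, Domínguez-García and Tse can be made by tuning its gains. We use the exact AC equations, a flat voltage reference and unlimited reactive power, and we measure convergence near the equilibrium. We consider line feeders with a common ratio $x/r\le1$, geometrically growing impedances and geometrically decaying loads. They have a sharp loading threshold that precedes both voltage collapse and the delivery limit. Below the threshold, suitable gains give a time constant independent of the depth $n$. Between the threshold and those limits, the best constant positive gains give $e^{\Theta(n)}$, while exchanging voltage phasors with neighbors removes the linearized error in $n$ steps. For $r=x$ and a slow taper, the threshold tends to $8/9$ of the maximum deliverable load. Adding stable minimum-phase filters with positive gain to the local controllers does not remove the obstruction. Their cumulative error and effort after a load step is $e^{\Omega(n/m)}$ at controller order $m$, and $e^{\Omega(\sqrt n)}$ at any order.

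## I. Introduction

Inverters in a distribution network can regulate voltage by injecting reactive power. The simplest scheme needs no communication: each bus integrates its own voltage error. Zhang, Domínguez-García and Tse [1] gave a sufficient condition for this scheme to converge, namely diagonal stability of the voltage sensitivity matrix. They also argued that deep networks need communication. That argument concerns the sufficient condition and uses an approximate sensitivity matrix, so it leaves open what well-chosen gains can achieve.

In this paper we answer that question for an explicit family of feeders under the exact AC equations. Local control can be made stable beyond the region certified in [1]. Past a sharp loading threshold, however, every choice of positive gains is exponentially slow in the depth. The loading causes this effect, since the same feeders have a bounded time constant below the threshold. The lower bound extends in a weaker form to local controllers with memory. Its proof shows that, as frequency decreases, stability forces the control loops to engage one after another along the feeder.

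Local voltage control is well understood in the linearized model, where the sensitivity matrix is positive definite and independent of the load [2]–[5]. Scaling [4] and momentum [5] improve its speed there. Bolognani et al. [6] showed that communication can be necessary when reactive power is limited, because local controllers may stop at infeasible equilibria. Our examples have no reactive limits, and the desired equilibrium is stabilizable. For the AC model, we use the change of variables and the symmetric matrix $L$ of Dvijotham, Mallada and Simpson-Porco [7]. Sign structure of the Jacobian under one-way flows is used in [8], and reversals of voltage sensitivity are studied in [9].

In control theory, a loop whose gain changes sign when other loops close is a classical obstacle to independent tuning [10]. Scaling limits are also known for vehicle strings [11] and consensus networks [12]. Our upper bounds are quantitative versions of the separated gains of Fisher and Fuller [13]. To our knowledge, the threshold and the lower bounds below are new.

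Section II gives the model and Section III the controllers. Section IV states the results, Section V evaluates them on examples, and Section VI concludes. The proofs are in the Appendices.

## II. Model and Problem Formulation

Consider a line network with buses $0,\dots,n$ and $V_0=1$. Line $i$ joins buses $i-1$ and $i$ and has impedance $r_i(1+j\kappa)$, where $0<\kappa\le1$. Put $g_i=1/(2r_i)$, $g_{n+1}=0$, $u_i=|V_i|^2$ and $V_{i-1}\overline{V_i}=X_i+jY_i$. The injections $\mathbf p=(P_i)$ and $\mathbf q=(Q_i)$ at buses $1,\dots,n$ satisfy the AC equations, written as in [7]:

$$
\begin{aligned}
P_i+\kappa Q_i&=2g_i(u_i-X_i)+2g_{i+1}(u_i-X_{i+1}),\\
Q_i-\kappa P_i&=2g_iY_i-2g_{i+1}Y_{i+1},\\
X_i^2+Y_i^2&=u_{i-1}u_i .
\end{aligned}\tag{1}
$$

The vector $\mathbf p$ is fixed, and $\mathbf q$ is unconstrained. The goal is to bring the error $\mathbf e=\mathbf u-\mathbf 1$ to zero. When $\mathbf e=0$, write $X_i+jY_i=e^{j\theta_i}$. Then

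$$
-\tfrac{1+\kappa^2}{2}P_i=g_i\psi_-(\theta_i)-g_{i+1}\psi_+(\theta_{i+1}),\qquad
\psi_\pm(\theta)=\kappa\sin\theta\pm(1-\cos\theta).\tag{2}
$$

### A. Tapered Feeders

Fix $\gamma\in[1/2,1)$ and let $g_i=\gamma^i$ for $1\le i\le n$. Put $\eta=(1-\gamma)/(1+\gamma)$. Let $\mathbf p_\theta$ be the injection vector for which every line angle equals $\theta$. By (2), the demand at bus $i<n$ is proportional to $g_if(\theta)$, where

$$f(\theta)=\kappa\eta\sin\theta-(1-\cos\theta).$$

This function increases from $0$ to its maximum at $\theta^*=\arctan(\kappa\eta)$. We take $0<\theta\le\theta^*$, so that $\tau:=\tan\theta\le\kappa/3$. Define the *loading* and the injection region by

$$\lambda(\theta)=f(\theta)/f(\theta^*),\qquad \mathcal P_\theta=\{\mathbf p:\mathbf p_\theta\le\mathbf p\le0\}.$$

Both $\psi_\pm$ increase on $[0,\theta^*]$. Solving (2) backward from bus $n$ therefore gives each $\mathbf p\in\mathcal P_\theta$ unique angles $\theta_i\in[0,\theta]$. We use this operating point throughout. It satisfies the angle condition $|\theta_i|\le\arctan\kappa$ of [1] with room to spare.

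The next lemma shows that, on deep feeders, $\lambda(\theta)$ is the fraction of the maximum deliverable load.

**Lemma 1.** *If $0<\theta\le\theta'\le\theta^*$, then $\frac{\lambda(\theta')}{\lambda(\theta)}\mathbf p_\theta\in\mathcal P_{\theta'}$. For fixed $\xi>1/\lambda(\theta)$ and large $n$, equations (2) have no solution at $\xi\mathbf p_\theta$.*

### B. The Exact Sensitivity Matrix

Let $L(\mathbf p)$ be symmetric tridiagonal and $T(\mathbf p)$ upper triangular, with

$$
\begin{aligned}
L_{ii}&=g_i(2-\sec\theta_i)+g_{i+1}(2-\sec\theta_{i+1}), & L_{i-1,i}&=-g_i\sec\theta_i,\\
T_{ii}&=\kappa-\tan\theta_i, & T_{ik}&=-\tan\theta_i-\tan\theta_{i+1}\quad(k>i).
\end{aligned}
$$

**Lemma 2.** *The linearization of (1) at the operating point is*

$$L\,\delta\mathbf u=T(\delta\mathbf q-\kappa\,\delta\mathbf p)+(1+\kappa^2)\,\delta\mathbf p.\tag{3}$$

*If $L$ is invertible, then $\mathbf u$ is locally a smooth function of the injections, and $M:=\partial\mathbf u/\partial\mathbf q=L^{-1}T$.*

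## III. Local Control Algorithms

The algorithm of [1] is

$$\mathbf q[t+1]=\mathbf q[t]-D\,\mathbf e[t],\qquad D=\operatorname{diag}(d_1,\dots,d_n),\quad d_i>0.\tag{4}$$

Let $\varrho$ be the spectral radius of $I-DM(\mathbf p)$. The *time constant* is $\mathcal T(D,\mathbf p)=1/(1-\varrho)$ if $\varrho<1$, and $\infty$ otherwise.

**Remark.** Positive gains are forced if the same $D$ must be stable at no load, because $M(0)$ is symmetric positive definite. Also, a smooth local rule $Q_i[t+1]=Q_i[t]-\Phi_i(u_i,P_i,Q_i)$ linearizes to (4) if $\Phi_i$ vanishes at $u_i=1$ and has positive slope in $u_i$. Our lower bound therefore covers these nonlinear rules. $\square$

A local controller with memory acts on deviations from equilibrium through the $z$-transform relation

$$\hat q_i(z)=-g_iK_i(z)\,\hat e_i(z).$$

We call it *admissible* if $K_i$ is real rational and strictly proper, has no pole or zero in $\operatorname{Re}z>1$, and is positive for real $z>1$. Its *order* is its number of poles. This class contains (4) and its versions with momentum or delay. It also contains an integrator followed by any stable minimum-phase filter with positive DC gain. Each bus may use a different controller.

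For comparison, consider the rule

$$Q_i[t+1]=Q_i[t]-(L\mathbf e[t])_i/T_{ii},\tag{5}$$

with $L$ and $T_{ii}$ evaluated at the current line angles. Bus $i$ needs only its own voltage phasor and those of its neighbors. It does not need to know the loads.

## IV. Convergence of the Local Control Algorithms

We answer two questions:

1. How small can the time constant of (4) be made?
2. Can memory at each bus replace communication?

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa,\gamma,\theta$. Their values may change between occurrences.

### A. The Loading Threshold

Let $G=\operatorname{diag}(g_i)$, $A=G^{-1}L$ and $B=T^\top$. At $\mathbf p_\theta$, up to end effects, $A$ and $B$ multiply a geometric sequence $(\sigma^i)$ with $\sigma>1$ by

$$
a(\sigma)=(1+\gamma)(2-\sec\theta)-\Big(\gamma\sigma+\frac1\sigma\Big)\sec\theta,\qquad
b(\sigma)=\kappa-\tau-\frac{2\tau}{\sigma-1}.
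$$

The function $b$ is increasing and vanishes at $h=(\kappa+\tau)/(\kappa-\tau)$. The function $a$ is concave, with its maximum at $\gamma^{-1/2}$. This maximum is positive exactly when $\theta<\theta_c$, where

$$2\cos\theta_c-1=\sqrt{1-\eta^2}.$$

In that case let $\sigma_-<\gamma^{-1/2}<\sigma_+$ be the roots of $a$.

The angle $\theta_c$ is the collapse limit of deep feeders. Indeed, the leading $(n-1)\times(n-1)$ block of $G^{-1/2}LG^{-1/2}$ is Toeplitz, and its least eigenvalue tends to $a(\gamma^{-1/2})$. Put $\theta_2=\min\{\theta_c,\theta^*\}$.

**Lemma 3.** *If $\theta<\theta_2$, then $L(\mathbf p)\succ0$ for all $n$ and all $\mathbf p\in\mathcal P_\theta$. There is an angle $\theta_1\in(0,\theta_2)$ such that $h<\sigma_+$ for $\theta<\theta_1$ and $h>\sigma_+$ for $\theta_1<\theta<\theta_2$. It satisfies*

$$\kappa\eta\tau=\tau^2+(1-\cos\theta)(\kappa^2-\tau^2).\tag{6}$$

*As $\gamma\to1$, we have $\lambda(\theta_1)\to1-\kappa^4/(2+\kappa^2)^2$.*

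Thus the power flow Jacobian is nonsingular on all of $\mathcal P_\theta$. By [7, Theorems III.2 and IV.1], the flat profile is the high-voltage solution.

To interpret $\theta_1$, let $v$ be column $i$ of $L(\mathbf p_\theta)^{-1}$. Then $M_{ii}=(Bv)_i$, and $v_k$ is a positive multiple of $\sigma_+^k-\sigma_-^k$ for $k\le i$. Hence $M_{ii}/v_i\to b(\sigma_+)$ as $i\to\infty$. Above $\theta_1$ this limit is negative, so a deep bus that acts alone lowers its own voltage by injecting reactive power. For large $n$, no positive diagonal $D$ then passes the test $DM+M^\top D\succ0$ of [1].

### B. Effect of Depth on the Time Constant

**Theorem 4.** *Fix $0<\kappa\le1$, $1/2\le\gamma<1$ and $0<\theta<\theta_2$. The following hold for every $n$.*

*(a) If $\theta<\theta_1$, some positive diagonal $D$ has $\mathcal T(D,\mathbf p)\le C$ for all $\mathbf p\in\mathcal P_\theta$.*

*(b) If $\theta>\theta_1$, every positive diagonal $D$ has*

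$$\mathcal T(D,\mathbf p_\theta)\ge c\,e^{cn}.$$

*Some positive diagonal $D$ has $\mathcal T(D,\mathbf p)\le e^{Cn}$ for all $\mathbf p\in\mathcal P_\theta$.*

*(c) At every $\mathbf p\in\mathcal P_\theta$, the linearization of (5) reaches equilibrium within $n$ steps.*

The convergence guarantee of [1] can therefore be extended up to $\theta_2$. Beyond $\theta_1$, no such extension can have a time constant subexponential in the depth.

### C. Controllers with Memory

Linearize at $\mathbf p_\theta$ and start the controllers at rest. At time $0$, apply the step $g_k(1+j\kappa)/(1+\kappa^2)$ to the complex injection at bus $k$. Writing $\mathbf q$ for the controlled deviation and $\mathbf 1_k$ for the $k$th unit vector, (3) gives

$$L\mathbf e[t]=T\mathbf q[t]+g_k\mathbf 1_k.$$

We measure error and effort only at the disturbed bus:

$$J=\max_k\sum_{t\ge0}\Big(|e_k[t]|+\frac{|q_k[t+1]-q_k[t]|}{g_k}\Big).$$

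Let $K=\operatorname{diag}(K_i)$. The transfer functions from the normalized disturbance to $e_k$ and to $-q_k/g_k$ are

$$\phi_k=g_k\big[(L+TGK)^{-1}\big]_{kk}\qquad\text{and}\qquad K_k\phi_k.$$

Let $R$ be the largest modulus of these $2n$ functions on $|z|=1$.

**Theorem 5.** *Let $\theta_1<\theta<\theta_2$. If admissible controllers of order at most $m$ stabilize the linearization at $\mathbf p_\theta$, then*

$$(1+\log 2J)\cdot\min\{m,\;1+\log 2R\}\ge cn.\tag{7}$$

*In particular, $J\ge ce^{cn/m}$, and $J\ge ce^{c\sqrt n}$ whatever the order.*

*For $\theta<\theta_1$, the gains in Theorem 4(a) give $J\le C$. For every $\theta<\theta_2$, relaying measurements between neighbors gives $J\le Cn$.*

By (7), controllers of any order remain exponentially costly if their frequency response peak $R$ stays bounded.

## V. Case Studies

Take $r=x$, the ratio used in [1, Lemma 3]. Table I evaluates (6) and the equation for $\theta_c$. The exponential lower bound holds for loadings strictly between the last two columns.

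**Table I.** Thresholds for $\kappa=1$.

| Taper $\gamma$ | $\theta_1$ | $\theta_2$ | $\lambda(\theta_1)$ | $\lambda(\theta_2)$ |
|---|---|---|---|---|
| $0.5$ | $12.9^\circ$ | $13.7^\circ$ | $0.909$ | $0.934$ |
| $0.9$ | $2.01^\circ$ | $2.13^\circ$ | $0.889$ | $0.915$ |
| $\to1$ | $\sim2\eta/3$ | $\sim\eta/\sqrt2$ | $8/9$ | $\sqrt2-1/2$ |

At 90% loading, the slowdown occurs with arbitrarily small line angles. By Lemma 1, all loads can still be raised by 1% without collapse, at any depth.

These feeders are worst-case examples. Their impedances span an exponential range: for $\gamma=1/2$ they describe a uniform cable with customers at distances $1,3,7,\dots$. They are also heavily loaded. At the limiting threshold $8/9$, a third of the power entering a deep feeder is lost in the lines.

## VI. Conclusion

On tapered line feeders, the best time constant of local control with constant positive gains jumps from bounded to exponential at an explicit loading before collapse. Admissible filters do not restore polynomial cost, while neighbor communication does. This gives a rigorous form of the claim in [1] that depth and loading together create a need for communication. The lower bounds do not cover time-varying gains, or gains of mixed sign tuned to one load. For admissible controllers of unbounded order, the gap between $e^{c\sqrt n}$ and $e^{Cn}$ remains open.

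## Appendix A: Proofs of Lemmas 1–3

A *Z-matrix* is a real matrix with nonpositive off-diagonal entries. Its eigenvalue of least real part is real. For a Z-matrix $H$, the following are equivalent [14, Ch. 6]:

- that eigenvalue is positive;
- $Hv>0$ for some $v>0$;
- $H$ is invertible and $H^{-1}\ge0$.

We then call $H$ an *M-matrix*. We also use the fact that a complex matrix whose rows are diagonally dominant by a margin $\mu$ has an inverse of $\infty$-norm at most $1/\mu$.

**Proof of Lemma 1.** At buses $i<n$, the scaled vector equals $\mathbf p_{\theta'}$. At bus $n$, the required inequality holds because

$$\frac{f(\theta)}{\psi_-(\theta)}=\frac{\kappa\eta-\tan(\theta/2)}{\kappa-\tan(\theta/2)}$$

is decreasing. For the second claim, put $\delta=\xi f(\theta)-f(\theta^*)>0$. At every angle, $\psi_--\gamma\psi_+=(1+\gamma)f\le(1+\gamma)f(\theta^*)$. So (2) forces $\psi_+(\theta_i)\ge\psi_+(\theta_{i+1})+\delta$ for all $i<n$. Since $\psi_+$ is bounded, this fails for large $n$. $\blacksquare$

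**Proof of Lemma 2.** Put $\mathbf y=\delta\mathbf q-\kappa\,\delta\mathbf p$. The last two equations of (1) give

$$2g_i\,\delta Y_i=\sum_{k\ge i}y_k,\qquad \delta X_i=\tfrac12(\delta u_{i-1}+\delta u_i)\sec\theta_i-\delta Y_i\tan\theta_i .$$

Substitute these into the linearized first equation, whose left side is $\kappa y_i+(1+\kappa^2)\delta P_i$. This gives (3). The implicit function theorem gives the rest. $\blacksquare$

**Proof of Lemma 3.** For $\mathbf p\in\mathcal P_\theta$, both $A(\mathbf p)$ and $B(\mathbf p)$ are Z-matrices with diagonal entries in $(0,2]$. They are entrywise at least their values at $\mathbf p_\theta$. Hence, for $w_i=\sigma^i$ with $\sigma>1$,

$$A(\mathbf p)w\ge a(\sigma)w,\qquad B(\mathbf p)w\ge b(\sigma)w.\tag{8}$$

For the last row of $A$, this uses $2-\sec\theta\le\sigma\sec\theta$. Taking $\sigma=\gamma^{-1/2}$ shows that $A$ and $L$ are M-matrices. Since $L$ is symmetric, $L\succ0$.

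As $\theta$ grows from $0$, $h$ increases from $1$ and $\sigma_+$ decreases from $1/\gamma$. It remains to show that $h>\sigma_+$ at $\theta_2$. If $\theta_2=\theta^*$, then $h=1/\gamma>\sigma_+$. Otherwise $\sigma_+=\gamma^{-1/2}$ and $\eta^2=4\cos\theta(1-\cos\theta)$. Using $\tau^2\le\kappa\le1$ and $\tau\le1/3$, we get

$$\frac{h^2-1}{h^2+1}=\frac{2\kappa\tau}{\kappa^2+\tau^2}\ge\sin2\theta=\eta\sqrt{\cos\theta(1+\cos\theta)}>\eta .$$

Thus $h^2>1/\gamma$, as required.

The equation $a(h)=0$ rearranges to (6). As $\eta\to0$, it gives $\theta_1/(\kappa\eta)\to v=2/(2+\kappa^2)$. Expanding $f$ gives $\lambda(\theta_1)\to2v-v^2$, which is the stated limit. $\blacksquare$

## Appendix B: The Loops Must Engage in Sequence

Define

$$H(\beta)=(I-\operatorname{diag}\beta)A+(\operatorname{diag}\beta)B.$$

For given controllers, write $z=1+s$ and $\beta_i(s)=K_i(z)/(1+K_i(z))$. Then

$$(L+TGK)^\top=G(I+K)H(\beta).\tag{9}$$

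For (4), put $\alpha_i=d_i/g_i$. Then $\beta_i=\alpha_i/(s+\alpha_i)$, and

$$\det(sI+DM)=\frac{\det H(\beta)}{\det A}\prod_i(s+\alpha_i).\tag{10}$$

**Lemma 6.** *If admissible controllers stabilize the linearization at $\mathbf p_\theta$, where $\theta<\theta_2$, then $H(\beta(s))$ is an M-matrix for all $s>0$.*

*Proof.* For $s>0$ we have $\beta(s)\in(0,1)^n$, so $H$ is a Z-matrix. Stability gives $\det(I+MGK(1+s))\ne0$, so $H$ is nonsingular by (9). As $s\to\infty$, it tends to the M-matrix $A$. Its eigenvalue of least real part is real, continuous and never zero, so it stays positive. $\blacksquare$

The next lemma says that moving $\beta$ from $\mathbf 0$ to $\mathbf 1$ through M-matrices takes $\ell^\infty$-length $\Omega(n)$. The straight path has length $1$.

**Lemma 7.** *Let $\theta_1<\theta<\theta_2$ and $\mathbf p=\mathbf p_\theta$. There are a constant $C_0$, independent of $n$, and a $C^1$ function $F:[0,1]^n\to[0,n]$ with $F(\mathbf 0)\le C_0$ and $F(\mathbf 1)=n-1$, such that*

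$$\Big|\frac{d}{ds}F(\beta(s))\Big|\le C_0\|\beta'(s)\|_\infty$$

*along every $C^1$ path on which $H(\beta(s))$ is an M-matrix.*

*Proof.* We build a random walk from $H(\beta)$. The function $F$ locates the bus at which its likely exit changes from left to right.

*Step 1: the walk.* Choose $\sigma\in(\sigma_+,h)$, so that $a(\sigma)<0$ and $b(\sigma)<0$. Choose an integer $\ell$ with

$$b_\ell:=\kappa-\tau-2\tau\sum_{k=1}^{\ell}\sigma^{-k}<0.$$

Put $\delta=\min\{-a(\sigma),-b_\ell\}$ and $\mathcal I=\{\ell+1,\dots,n-1\}$. For $i\in\mathcal I$ and $k\in[i-\ell,i+1]\setminus\{i\}$, set $\omega_{ik}=-H_{ik}\sigma^{k-i}\ge0$. Then

$$\sum_k\omega_{ik}=H_{ii}-(1-\beta_i)a(\sigma)-\beta_ib_\ell\ge H_{ii}+\delta.\tag{11}$$

Let $\Lambda$ be a constant exceeding these sums for all $\beta$. From $i\in\mathcal I$, the walk moves to $k$ with probability $\omega_{ik}/\Lambda$ and otherwise stays put. The other states in $\{1,\dots,n\}$ are absorbing. Denote the transition matrix by $\Pi$ and its block on $\mathcal I$ by $\Pi_{\mathcal I}$.

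Every state in $\mathcal I$ can move left, so absorption is certain. The probability $\pi_i$ of absorption at $n$, starting from $i$, is therefore smooth in $\beta$. It is nondecreasing in $i$, because rightward jumps have length one.

*Step 2: returns are rare.* Suppose $H$ is an M-matrix. Take $v>0$ with $Hv>0$, and put $y_i=v_i\sigma^{-i}$. Then $\sum_k\omega_{ik}y_k\le H_{ii}y_i$. By (11), $\Pi_{\mathcal I}y\le\rho y$ on $\mathcal I$, where $\rho=1-\delta/\Lambda<1$. Hence

$$(\Pi^t)_{kk}\le\rho^t\qquad(k\in\mathcal I).\tag{12}$$

The expected number of visits to $k$ is largest when the walk starts at $k$. So every entry of $(I-\Pi_{\mathcal I})^{-1}$ is at most $1/(1-\rho)$.

*Step 3: few states have an uncertain exit.* Suppose $\pi_i,\pi_k\in[1/3,2/3]$ and $k\ge i+\ell$. From $k$, the walk is absorbed on the left with probability at least $1/3$. It therefore visits $\{i,\dots,i+\ell-1\}$ with at least that probability. From any state in this set it goes on to $n$ with probability at least $1/3$. On the way it revisits $k$, after at least $k-i-\ell$ steps. By (12),

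$$\frac19\le\frac{\rho^{\,k-i-\ell}}{1-\rho}.$$

Thus at most a constant number $N_0$ of states have $\pi_i\in[1/3,2/3]$.

*Step 4: exit probabilities change slowly.* Differentiating $\pi=\Pi\pi$ along the path gives $\pi'=(I-\Pi_{\mathcal I})^{-1}\Pi'\pi$ on $\mathcal I$. Row $k$ of $\Pi$ depends only on $\beta_k$ and is affine in it. So $(\Pi'\pi)_k$ equals $\beta_k'$ times a difference of two averages of $\pi$ over $[k-\ell,k+1]$. Since $\pi$ is monotone,

$$|\pi_i'|\le\frac{\|\beta'\|_\infty}{1-\rho}\sum_{k\in\mathcal I}(\pi_{k+1}-\pi_{k-\ell})\le\frac{\ell+1}{1-\rho}\,\|\beta'\|_\infty .$$

*Step 5: the function $F$.* Take a nonincreasing $C^1$ function $\chi$ that equals $1$ on $[0,1/3]$ and $0$ on $[2/3,1]$, with $|\chi'|\le4$. Let $F=\sum_i\chi(\pi_i)$. Steps 3 and 4 give the derivative bound with constant $4N_0(\ell+1)/(1-\rho)$.

At $\beta=\mathbf 1$ the walk never moves right, so $F=n-1$. At $\beta=\mathbf 0$ it is a nearest-neighbor walk, and the ratio of its right and left step probabilities is $\gamma\sigma^2>1$. The gambler's ruin formula gives $1-\pi_i\le(\gamma\sigma^2)^{-(i-\ell)}$. Hence $F(\mathbf 0)$ is bounded by a constant. $\blacksquare$

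## Appendix C: Proof of Theorem 4

### A. The Lower Bound

Assume that $D$ is stabilizing. Since $\mathcal T\ge1$, we may take $n$ large. Let $\alpha_*=\min_i\alpha_i$. The functions $\beta_i(s)=\alpha_i/(s+\alpha_i)$ decrease from $1$ to $0$, and $|\beta_i'|\le\min\{1/\alpha_*,1/(4s)\}$.

Let $s=\alpha_*e^v$ with $v\ge0$. Applying Lemmas 6 and 7 on $(0,s]$ and on $[s,\infty)$ gives

$$n-1-C_0(1+v/4)\le F(\beta(s))\le C_0+C_0\sum_i\beta_i(s).$$

Thus $\sum_i\beta_i(\alpha_*e^v)\ge n_1-v/4$, where $n_1=(n-1)/C_0-2>0$. Integrating over $v\ge0$ yields

$$\sum_i\log\frac{2\alpha_i}{\alpha_*}\ge\sum_i\log\Big(1+\frac{\alpha_i}{\alpha_*}\Big)\ge2n_1^2.\tag{13}$$

The eigenvalues $\zeta_i$ of $DM$ satisfy $|\zeta_i|<2$. Their product is $(\kappa-\tau)^n\prod_i\alpha_i/\det A$, and Hadamard's inequality for $L$ gives $\det A\le2^n$. Therefore $\prod_i\alpha_i\le(4/(\kappa-\tau))^n$. With (13), this gives

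$$\alpha_*\le Ce^{-cn}.$$

It remains to turn a small gain into a slow mode. We have $2\tau/(\kappa-\tau)\le1$. For $i<n$, the inequality $a(\gamma^{-1/2})>0$ says that $A_{ii}>2\sqrt\gamma\sec\theta$. Hence

$$(M^{-1})_{ii}=(T^{-1}L)_{ii}=\frac{g_i}{\kappa-\tau}\Big(A_{ii}-\frac{2\tau\gamma\sec\theta}{\kappa-\tau}\Big)\ge\frac{g_i}{2}.$$

Also $(M^{-1})_{nn}=g_n(2-\sec\theta)/(\kappa-\tau)\ge g_n/2$. It follows that

$$\sum_i\frac1{\zeta_i}=\operatorname{tr}(M^{-1}D^{-1})\ge\frac1{2\alpha_*}.$$

Some eigenvalue therefore has $|\zeta_i|\le2n\alpha_*$. Thus $\mathcal T\ge1/(2n\alpha_*)\ge ce^{cn}$.

### B. The Upper Bounds

Let $\langle i\rangle\in\{1,\dots,N\}$ be the residue of $i$ modulo $N$, and take $\alpha_i=\varepsilon^{\langle i\rangle}$ with $\varepsilon\le1/4$. In case (a), $N$ will be a constant. In case (b), $N=n$. Put

$$\Omega=\{s\in\mathbb C:\ \varepsilon^{N+1/2}<|s|<\varepsilon^{1/2},\ |\arg(-s)|<\pi/4\}.$$

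We show that, for a small constant $\varepsilon$, the matrix $H(\beta(s))$ is invertible for all $s\notin\Omega$ and $\mathbf p\in\mathcal P_\theta$.

*Step 1: three kinds of buses.* Call bus $i$ *fast* if $|s|\le\sqrt\varepsilon\,\alpha_i$, *slow* if $\alpha_i\le\sqrt\varepsilon\,|s|$, and *critical* otherwise. The value $\beta_i$ is within $2\sqrt\varepsilon$ of $1$ at fast buses and of $0$ at slow buses. Let $\tilde H$ be obtained by rounding these values to $1$ and $0$.

The critical buses form a set $S$. They share one gain $\alpha$ and are at least $N$ apart. If $S\ne\emptyset$, then $|\arg s|\le3\pi/4$, and so

$$|sx+\alpha y|\ge(|s|x+\alpha y)/3\qquad(x,y\ge0).\tag{14}$$

Let $H^0$ and $H^1$ be $\tilde H$ with $\beta$ set to $0$ and to $1$ on $S$, respectively.

*Step 2: weights.* In case (a), take $w_i=\sigma^i$ with

$$\max\{h,\gamma^{-1/2}\}<\sigma<\sigma_+ .\tag{15}$$

Both $a$ and $b$ are positive on this interval. In case (b), the fast buses come first, then at most one critical bus, then the slow buses. Take $w_0=1$, with $w_i/w_{i-1}=\gamma^{-1/2}$ at slow buses and $w_i/w_{i-1}=3$ elsewhere.

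Replace each matrix $E$ by $W^{-1}EW$, where $W=\operatorname{diag}(w_i)$. Then $\|A\|_\infty,\|B\|_\infty\le C$. Moreover, $H^0$ and $H^1$ are Z-matrices whose row sums are at least a constant $\mu>0$. In case (a), this follows from (8). In case (b), the same row calculation gives $\mu=\min\{a(\gamma^{-1/2}),b(3)\}$.

*Step 3: elimination of the other buses.* The block $E$ on the noncritical buses is common to $H^0$, $H^1$ and $\tilde H$. It satisfies $E^{-1}\ge0$ and $\|E^{-1}\|_\infty\le1/\mu$. For $k=0,1$, the Schur complement $\Sigma^k$ of $H^k$ on $S$ is a Z-matrix with diagonal entries at most $2$. Whenever $H^kv\ge0$,

$$\Sigma^kv_S=(H^kv)_S-H^k_{S,S^c}E^{-1}(H^kv)_{S^c}\ge(H^kv)_S.\tag{16}$$

Taking $v=\mathbf 1$ shows that the diagonal entries of $\Sigma^k$ are at least $\mu$.

In case (a), fix $\nu>1$ such that $\sigma\nu^{\pm1}$ both satisfy (15). Applying (16) to $v_i=\nu^{\pm i}$ bounds each absolute off-diagonal row sum of $\Sigma^k$ by $4\nu^{-N}$. Choose $N$ so that this is at most $\mu/6$. In case (b), there are no off-diagonal entries.

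The Schur complement of $\tilde H$ is $(s\Sigma^0+\alpha\Sigma^1)/(s+\alpha)$. By (14), it is diagonally dominant with margin $\mu/6$. The block inverse formula now gives $\|\tilde H^{-1}\|_\infty\le C$, with $C$ independent of $\varepsilon$. This bound also holds when $S$ is empty. Since $\|H-\tilde H\|_\infty\le C\sqrt\varepsilon$, a small constant $\varepsilon$ gives

$$\|H(\beta(s))^{-1}\|_\infty\le C\qquad(s\notin\Omega).\tag{17}$$

*Step 4: the rate.* By (10), every eigenvalue $1+s$ of $I-DM$ has $s\in\Omega$. There $|1+s|^2\le1-\sqrt2|s|+|s|^2$ and $|s|\le1/2$, so

$$|1+s|<\varrho_0:=1-\varepsilon^{N+1/2}/3.$$

Hence $\mathcal T\le3\varepsilon^{-N-1/2}$, which proves both upper bounds.

### C. Neighbor Communication

Since $\mathbf e=0$ at equilibrium, variations of the coefficients in (5) do not enter the linearization. The Jacobian of the update is

$$I-\operatorname{diag}(T_{ii})^{-1}LM=I-\operatorname{diag}(T_{ii})^{-1}T.$$

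It is strictly upper triangular, so its $n$th power vanishes. $\blacksquare$

## Appendix D: Proof of Theorem 5

Assume $J<\infty$. We bound the length of the path $\beta(s)$ from above and compare it with Lemma 7.

*Step 1: the range of frequencies.* For $s>0$, Lemma 6 gives $H^{-1}\ge0$, and hence $(H^{-1})_{kk}\ge1/H_{kk}\ge1/2$. By (9),

$$\phi_k=(1-\beta_k)(H^{-1})_{kk}\ge\frac{1-\beta_k}2,\qquad K_k\phi_k=\beta_k(H^{-1})_{kk}\ge\frac{\beta_k}2.\tag{18}$$

Letting $s\to\infty$ gives $e_k[0]=\phi_k(\infty)\ge1/2$, so $J,R\ge1/2$. Since $q_k[0]=0$,

$$\phi_k=(1-z^{-1})\sum_te_k[t]z^{-t},\qquad K_k\phi_k=-\frac1{g_kz}\sum_t(q_k[t+1]-q_k[t])z^{-t}.$$

These formulas give $R\le2J$. For $s>0$, they also give $\phi_k\le Js$ and $K_k\phi_k\le J/s$. By (18), $\beta(s)$ runs from $\mathbf 1$ to $\mathbf 0$, and

$$v_k:=\beta_k(1-\beta_k)\le\min\{1,\,2Js,\,2J/s\}.\tag{19}$$

*Step 2: the speed of the path.* Regard all functions as functions of $s$. We have $\beta_k'=v_k(\log K_k)'$. The poles and zeros of $K_k$ lie in $\operatorname{Re}s\le0$, so each contributes at most $1$ to $|s(\log K_k)'|$. Therefore

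$$|s\beta_k'|\le2m\sqrt{v_k}.$$

For a bound independent of $m$, note that $\phi_k$ and $K_k\phi_k$ have the same zeros in $\operatorname{Re}s>0$. Let $\mathcal B$ be the finite Blaschke product of these zeros. Stability and the maximum principle show that

$$U_1=\log\frac{R}{|\phi_k/\mathcal B|},\qquad U_2=\log\frac{R}{|K_k\phi_k/\mathcal B|}$$

are nonnegative harmonic functions on that half-plane. Their difference is $\log|K_k|$. Since $|\mathcal B|\le1$, (18) gives $U_1+U_2\le2\log2R+\log(1/v_k)$ for $s>0$.

Harnack's inequality states that a nonnegative harmonic function $U$ on the right half-plane satisfies $|\nabla U(s)|\le U(s)/\operatorname{Re}s$. Together with $v\log(1/v)\le\sqrt v$ on $(0,1]$, it gives

$$|s\beta_k'|\le(1+2\log2R)\sqrt{v_k}.$$

*Step 3: the length of the path.* The square root of the right side of (19) has integral $4+2\log2J$ with respect to $ds/s$. Lemma 7 now gives

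$$n-1-C_0\le C_0\int_0^\infty\|\beta'(s)\|_\infty\,ds\le C_0(4+2\log2J)\min\{2m,\,1+2\log2R\}.$$

The left side of (7) is at least $1$, so (7) follows for all $n$. The bound $J\ge ce^{cn/m}$ is immediate, and $J\ge ce^{c\sqrt n}$ follows from $R\le2J$.

*Step 4: the comparisons.* For the gains of Appendix C,

$$\hat e_k(z)=\frac{z\,(H^{-1})_{kk}}{s+\alpha_k}.$$

On $|z|=\varrho_0$ we have $s\notin\Omega$ and $|s+\alpha_k|\ge\varepsilon^N/3$. Diagonal entries are unchanged by the weights, so (17) and Cauchy's estimate give $|e_k[t]|\le C\varepsilon^{-N}\varrho_0^{\,t}$. The effort term equals $\alpha_k|e_k[t]|$. Hence $J\le C\varepsilon^{-2N-1/2}$. This is bounded for $\theta<\theta_1$ and at most $e^{Cn}$ for $\theta_1<\theta<\theta_2$.

With relaying, each bus holds its injection for $n$ steps while it learns $\mathbf e[0]$. The single move $\mathbf q=-M^{-1}\mathbf e[0]=-g_kT^{-1}\mathbf 1_k$ then removes the error. Until that move, $e_k=(A^{-1})_{kk}\le1/a(\gamma^{-1/2})$ by (8). The effort at bus $k$ is $1/(\kappa-\tau)$. Thus $J\le Cn$. $\blacksquare$
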